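# A first-order proof of the cone reformulation of robust portfolio selection problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldfarb and Iyengar showed that, in a Gaussian factor model with ellipsoidal uncertainty in the loadings and interval uncertainty in the means and residual variances, robust portfolio selection reduces to second-order cone programming. We give a short, self-contained proof of their theorem. The worst-case factor risk is the maximum of a sum of square roots over a simplex. The Cauchy–Schwarz inequality shows that the cone constraints are sufficient, and one first derivative at a maximizer supplies explicit values for all the cone variables. No $\mathcal S$-procedure, Schur complement, duality theorem or second-order optimality condition is used. The proof covers the minimum variance and maximum return problems, the Sharpe ratio problem when a positive worst-case excess return is attainable, and the value-at-risk problem for shortfall probabilities up to $1/2$. It also covers both of their models of factor covariance uncertainty when the uncertainty set is bounded.

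**Keywords:** Robust optimization, Portfolio selection, Second-order cone programming, Hidden convexity.

## 1 Introduction

The mean-variance model of Markowitz [10] requires means and covariances that an investor can only estimate. Robust optimization [2, 6] replaces each estimate by a set of plausible values and judges a decision by its worst outcome. Goldfarb and Iyengar [8] applied this principle to a factor model. Their main result is that the resulting portfolio problems are second-order cone programs (SOCPs).

The difficulty lies in the worst-case variance, which is the *maximum* of a convex quadratic over a product of ellipsoids. The proof in [8] first reduces this product to a single ellipsoid. It then uses the $\mathcal S$-procedure (see [11]) to obtain a matrix inequality, diagonalizes one block, and takes a Schur complement, allowing for the block to be singular. A second application of the $\mathcal S$-procedure gives the representation used for value-at-risk (VaR).

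This paper contributes the following.

(a) We replace that argument by a direct formula for the worst-case factor risk, equation (8), and an elementary fact about sums of square roots, Lemma 1. The only tools are the spectral theorem, the Cauchy–Schwarz inequality, the existence of a maximum on a simplex, and differentiation in one variable.

(b) We represent the constraint "worst-case factor variance at most $ab$" jointly in the portfolio and in $a,b\ge0$. The choice $a=1$ gives both representations in [8, Lemma 1], and the choice $a=b$ gives the one needed for VaR.

(c) We deduce all the reformulations, under the hypotheses of Theorem 1, with short sales and linear side constraints allowed.

There are other ways to avoid the $\mathcal S$-procedure. After the reduction to one ellipsoid, the inner maximization is a trust-region subproblem. The classical analysis of Gay [7] and Sorensen [12] obtains a Lagrange multiplier and then needs a separate argument to show that the shifted Hessian is semidefinite. The work closest to ours is that of Ben-Tal and Teboulle [3], who convexify the diagonalized problem by squaring its variables, and of Ben-Tal and den Hertog [1], who obtain conic quadratic representations without the $\mathcal S$-procedure. Related convexifications appear in [4, 9, 13]. Along these routes one proves that a convex reformulation is exact, and then dualizes it to obtain constraints on the portfolio.

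We borrow the squaring of variables from [3], but apply it to the direction in which risk is measured instead of to the uncertain loadings. All terms of the objective then become nondecreasing and homogeneous of the same degree. As a result, the terms at a maximizer and their slopes are, up to scaling, the required cone variables. The reduction to one ellipsoid, the semidefiniteness argument and the dualization all disappear. The remaining ingredients are not new. Writing a norm as a maximum of linear functions is standard, and inequality (11) is the Kuhn–Tucker condition on a simplex, familiar from log-optimal investment [5, Chapter 16]. The steps from the variance constraint to the individual portfolio problems follow [8].

Section 2 states the model and the theorem. Section 3 contains the main argument and the mean-variance problems. Section 4 treats VaR, and Section 5 treats uncertain factor covariances. We take the uncertainty sets as given and do not revisit their statistical calibration in [8].

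## 2 Market model and robust problems

There are $n$ assets and $m$ factors. Asset returns are normal with mean $\mu$ and covariance $V^TFV+D$, where $V\in\mathbf R^{m\times n}$ holds the loadings, $F$ is the factor covariance and $D$ is the residual covariance. A portfolio $\phi\in\mathbf R^n$ therefore has return

$$
r_\phi\sim\mathcal N\big(\mu^T\phi,\ \phi^T(V^TFV+D)\phi\big).
$$

Until Section 5, $F$ is a fixed nonzero positive semidefinite matrix. The other parameters range independently over

$$
\begin{aligned}
S_m&=\{\mu:\ |\mu_j-\mu_{0,j}|\le\gamma_j,\ j=1,\dots,n\},\\
S_v&=\{V_0+W:\ \|W_j\|_g\le\rho_j,\ j=1,\dots,n\},\\
S_d&=\{\mathbf{diag}(d):\ \underline d_j\le d_j\le\overline d_j,\ j=1,\dots,n\}.
\end{aligned}\tag{1}
$$

Here $W_j$ is column $j$ of $W$, and $\|v\|_g=\sqrt{v^TGv}$ with $G\succ0$. We assume $\gamma,\rho\ge0$ and $0<\underline d_j\le\overline d_j$. A vector norm without a subscript is Euclidean, and $|\phi|$ is taken componentwise.

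Put $\overline D=\mathbf{diag}(\overline d)$. The worst-case mean, factor risk and standard deviation of $r_\phi$ are

$$
M(\phi)=\mu_0^T\phi-\gamma^T|\phi|,\qquad
R(\phi)=\max_{V\in S_v}\|F^{1/2}V\phi\|,\qquad
s(\phi)=\sqrt{R(\phi)^2+\phi^T\overline D\phi}.\tag{2}
$$

The admissible portfolios form a polyhedron $\Phi=\{\phi:\mathbf 1^T\phi=1,\ A\phi\ge h\}$. The inequalities may be absent, or may include $\phi\ge0$. The robust *minimum variance*, *maximum return*, *maximum Sharpe ratio* and *VaR* problems are, respectively,

$$
\text{minimize } s(\phi)^2\quad\text{subject to } M(\phi)\ge\alpha,\ \ \phi\in\Phi;\tag{3}
$$

$$
\text{maximize } M(\phi)\quad\text{subject to } s(\phi)^2\le\overline\nu,\ \ \phi\in\Phi;\tag{4}
$$

$$
\text{maximize }\min_{\mu,V,D}\frac{\mu^T\phi-r_f}{\sqrt{\mathbf{Var}[r_\phi]}}\quad\text{subject to }\phi\in\Phi;\tag{5}
$$

$$
\text{maximize } M(\phi)\quad\text{subject to }\max_{\mu,V,D}\mathbf P(r_\phi\le\alpha)\le\beta,\ \ \phi\in\Phi.\tag{6}
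$$

Here $r_f$ is the risk-free rate, and the inner extrema are over the sets (1).

**Theorem 1 (Goldfarb and Iyengar [8]).** *Under the assumptions above, the following hold.*

*(i) Problems (3) and (4) have the same optimal values and optimal portfolios as the SOCPs (14) and (15), respectively.*

*(ii) Suppose that $M(\overline\phi)>r_f$ for some $\overline\phi\in\Phi$, and let $q^*$ be the supremum in (5). Then the SOCP (16) has optimal value $(q^*)^{-2}$. The optimal portfolios of (5) are the vectors $\phi/\mathbf 1^T\phi$ with $\phi$ optimal in (16) and $\mathbf 1^T\phi>0$. The last inequality is automatic if $\Phi\subset\mathbf R^n_+$.*

*(iii) If $0<\beta\le1/2$, problem (6) has the same optimal value and optimal portfolios as the SOCP (17).*

*(iv) Suppose the worst case is also taken over $F$, in the set (18) with $\eta<1$ or in the set (19). Then (i)–(iii) hold with the SOCPs formed from $F_0/(1-\eta)$ or $F_0+\zeta N$, respectively.*

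Each of these SOCPs has $O(m+n)$ variables and, apart from linear constraints, at most $m+3$ cone constraints. We write some of them in hyperbolic form, using the equivalence

$$
\|z\|^2\le uv,\ \ u,v\ge0\quad\Longleftrightarrow\quad\|(2z,\ u-v)\|\le u+v.
$$

## 3 Robust mean-variance problems

We represent the worst-case factor risk while treating problem (3), and then reuse the representation for (4) and (5).

### 3.1 Minimum variance

Fix an $m\times m$ matrix $T$ and a vector $\lambda$ such that

$$
T^TT=F,\qquad TG^{-1}T^T=\mathbf{diag}(\lambda).\tag{7}
$$

For example, take a spectral decomposition $F^{1/2}G^{-1}F^{1/2}=P\,\mathbf{diag}(\lambda)P^T$ and set $T=P^TF^{1/2}$. Since $G\succ0$ and $F\ne0$, we have $\lambda\ge0$ and $\lambda\ne0$.

For $\phi\in\mathbf R^n$ put $w=TV_0\phi$ and $r=\rho^T|\phi|$, and let $\mathcal P=\{p\in\mathbf R^m_+:\mathbf 1^Tp=1\}$. Since $\|F^{1/2}V\phi\|=\|TV\phi\|=\max_{\|x\|=1}x^TTV\phi$, exchanging two maxima gives

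$$
\begin{aligned}
R(\phi)&=\max_{\|x\|=1}\Big\{x^Tw+\sum_{j=1}^n\ \max_{\|W_j\|_g\le\rho_j}\phi_j\,x^TTW_j\Big\}\\
&=\max_{\|x\|=1}\Big\{x^Tw+r\sqrt{\textstyle\sum_i\lambda_ix_i^2}\Big\}\\
&=\max_{p\in\mathcal P}\Big\{\sum_{i=1}^m|w_i|\sqrt{p_i}+r\sqrt{\lambda^Tp}\Big\}.
\end{aligned}\tag{8}
$$

The second line uses (7) and the Cauchy–Schwarz identity $\max_{\|v\|_g\le1}u^Tv=\sqrt{u^TG^{-1}u}$. For the third, put $p_i=x_i^2$ and give $x_i$ the sign of $w_i$.

It remains to describe the upper bounds on such a sum of square roots.

**Lemma 1.** *Given finitely many numbers $c_k$ and nonzero vectors $\ell_k\in\mathbf R^m_+$, let*

$$
f(p)=\sum_k|c_k|\sqrt{\ell_k^Tp},\qquad R=\max_{p\in\mathcal P}f(p).
$$

*For $a,b\ge0$, we have $R^2\le ab$ if and only if there are $y_k,t_k\ge0$ with*

$$
c_k^2\le y_kt_k\ \text{ for all }k,\qquad\sum_ky_k\ell_k\le a\mathbf 1,\qquad\sum_kt_k\le b.\tag{9}
$$

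**Proof.** If (9) holds, then for every $p\in\mathcal P$ the Cauchy–Schwarz inequality gives

$$
f(p)^2\le\Big(\sum_k\sqrt{y_k\,\ell_k^Tp}\ \sqrt{t_k}\Big)^2\le\Big(\sum_ky_k\,\ell_k^Tp\Big)\Big(\sum_kt_k\Big)\le ab.
$$

Conversely, suppose $R^2\le ab$. Discard each term with $c_k=0$, setting $y_k=t_k=0$. If no term remains we are done; otherwise $R>0$. Let $p$ maximize $f$ on $\mathcal P$. For each coordinate vector $e_i$ and each $\varepsilon\ge0$, the point $(p+\varepsilon e_i)/(1+\varepsilon)$ lies in $\mathcal P$. Hence

$$
f(p+\varepsilon e_i)\le R\sqrt{1+\varepsilon},\qquad\text{with equality at }\varepsilon=0.\tag{10}
$$

No $\ell_k^Tp$ is zero. If one were, then for an $i$ with $\ell_{ki}>0$ the left side would grow by at least $|c_k|\sqrt{\ell_{ki}\varepsilon}$, while the right side grows by at most $R\varepsilon/2$. We may therefore compare derivatives at $\varepsilon=0$ in (10), which gives

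$$
\sum_k\frac{|c_k|}{\sqrt{\ell_k^Tp}}\ \ell_{ki}\le R,\qquad i=1,\dots,m.\tag{11}
$$

Set

$$
y_k=\frac aR\,\frac{|c_k|}{\sqrt{\ell_k^Tp}},\qquad t_k=\frac bR\,|c_k|\sqrt{\ell_k^Tp}.
$$

Then $y_kt_k=(ab/R^2)c_k^2\ge c_k^2$ and $\sum_kt_k=b$, while (11) gives $\sum_ky_k\ell_k\le a\mathbf 1$. ∎

**Lemma 2.** *Let $\phi\in\mathbf R^n$, $w=TV_0\phi$, $r=\rho^T|\phi|$ and $a,b\ge0$. Then $R(\phi)^2\le ab$ if and only if there are $\sigma,\tau\ge0$ and $t\in\mathbf R^m_+$ with*

$$
\tau+\mathbf 1^Tt\le b,\qquad r^2\le\sigma\tau,\qquad\sigma\lambda_i\le a,\qquad w_i^2\le(a-\sigma\lambda_i)t_i\quad(i=1,\dots,m).\tag{12}
$$

**Proof.** By (8), Lemma 1 applies with $(c_0,\ell_0)=(r,\lambda)$ and $(c_i,\ell_i)=(w_i,e_i)$ for $i=1,\dots,m$. Write $\sigma=y_0$ and $\tau=t_0$. The middle condition in (9) reads $y_i\le a-\sigma\lambda_i$. Raising each $y_i$ to this bound preserves (9) and turns it into (12). ∎

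Lemma 2 contains [8, Lemma 1], which concerns the constraint $\max_{\|v\|_g\le r}\|F^{1/2}(v_0+v)\|^2\le\nu$ for $r,\nu>0$. To see this, take $n=1$, $\phi=1$, $V_0=v_0$, $\rho_1=r$ and $(a,b)=(1,\nu)$.

- Part (i) of that lemma is (12) with $T=Q^TH^{1/2}G^{1/2}$, where $H=G^{-1/2}FG^{-1/2}=Q\,\mathbf{diag}(\lambda)Q^T$ and $Q$ is orthogonal. This $T$ satisfies (7).
- Part (ii) is (12) with $T=P^TF^{1/2}$ and with $\tau$ raised to $\nu-\mathbf 1^Tt$. The sign condition on this quantity is implied by $0<r^2\le\sigma\tau$.

To remove the absolute values from the constraints, we introduce an upper bound $\psi$ for $|\phi|$.

**Definition 1.** *Let $\mathcal H$ be the set of $(\phi,\psi,a,b)$ such that $-\psi\le\phi\le\psi$ and system (12), with $w=TV_0\phi$ and $r=\rho^T\psi$, has a solution $\sigma,\tau,t\ge0$.*

Thus $\mathcal H$ is described by linear constraints and $m+1$ hyperbolic constraints. System (12) forces $a,b\ge0$, and it remains valid when $r$ is lowered from $\rho^T\psi$ to $\rho^T|\phi|$. Lemma 2 therefore gives

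$$
\begin{aligned}
(\phi,\psi,a,b)\in\mathcal H\ &\Longrightarrow\ a,b\ge0,\quad R(\phi)^2\le ab,\quad\mu_0^T\phi-\gamma^T\psi\le M(\phi),\\
a,b\ge0,\quad R(\phi)^2\le ab\ &\Longrightarrow\ (\phi,|\phi|,a,b)\in\mathcal H.
\end{aligned}\tag{13}
$$

The SOCP for problem (3) is

$$
\begin{array}{ll}
\text{minimize}&\nu+\delta\\
\text{subject to}&(\phi,\psi,1,\nu)\in\mathcal H,\quad\phi^T\overline D\phi\le\delta,\\
&\mu_0^T\phi-\gamma^T\psi\ge\alpha,\quad\phi\in\Phi.
\end{array}\tag{14}
$$

By (13), any feasible point of (14) has $M(\phi)\ge\alpha$ and $s(\phi)^2\le\nu+\delta$. Conversely, if $\phi$ is feasible in (3), then $\psi=|\phi|$, $\nu=R(\phi)^2$ and $\delta=\phi^T\overline D\phi$ give a feasible point of (14) with value $s(\phi)^2$. So the two problems are equivalent.

### 3.2 Maximum return

The SOCP for problem (4) is

$$
\begin{array}{ll}
\text{maximize}&\mu_0^T\phi-\gamma^T\psi\\
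\text{subject to}&(\phi,\psi,1,\overline\nu-\delta)\in\mathcal H,\quad\phi^T\overline D\phi\le\delta,\quad\phi\in\Phi.
\end{array}\tag{15}
$$

By (13), a feasible point has $s(\phi)^2\le\overline\nu$ and value at most $M(\phi)$. Conversely, if $\phi$ is feasible in (4), then $\psi=|\phi|$ and $\delta=\phi^T\overline D\phi$ give a feasible point with value $M(\phi)$. This completes the proof of Theorem 1(i).

### 3.3 Maximum Sharpe ratio

Following [8], we homogenize. Put

$$
E(\phi)=M(\phi)-r_f\mathbf 1^T\phi,\qquad q(\phi)=\frac{E(\phi)}{s(\phi)},\qquad C=\{\phi:\ \mathbf 1^T\phi\ge0,\ A\phi\ge(\mathbf 1^T\phi)h\}.
$$

On $\mathbf R^n\setminus\{0\}$ the function $q$ is continuous and invariant under positive scaling, hence bounded. For $\phi\in\Phi$, the objective of (5) equals $q(\phi)$ if $E(\phi)>0$; otherwise both are nonpositive. Since $E(\overline\phi)>0$, we have $q^*=\sup_\Phi q\in(0,\infty)$, and the two functions have the same maximizers on $\Phi$.

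Every $\phi\in C$ is the limit as $\varepsilon\downarrow0$ of $\phi+\varepsilon\overline\phi$, which is a positive multiple of a member of $\Phi$. Hence $q\le q^*$ on $C\setminus\{0\}$. If $\phi\in C$ and $E(\phi)\ge1$, it follows that $s(\phi)\ge1/q^*$, with equality exactly when $E(\phi)=1$ and $q(\phi)=q^*$. On the other hand, each $\phi\in\Phi$ with $E(\phi)>0$ can be rescaled to a point of $C$ with $E=1$ and $s=1/q(\phi)$.

Thus minimizing $s(\phi)^2$ over $\{\phi\in C:E(\phi)\ge1\}$ gives the value $(q^*)^{-2}$. The minimizers with $\mathbf 1^T\phi>0$ normalize to exactly the optimal portfolios of (5). By the argument used for (14), this minimization is the SOCP

$$
\begin{array}{ll}
\text{minimize}&\nu+\delta\\
\text{subject to}&(\phi,\psi,1,\nu)\in\mathcal H,\quad\phi^T\overline D\phi\le\delta,\\
&(\mu_0-r_f\mathbf 1)^T\phi-\gamma^T\psi\ge1,\quad\phi\in C.
\end{array}\tag{16}
$$

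If $\Phi\subset\mathbf R^n_+$, the limit argument above shows that $C\subset\mathbf R^n_+$. Every feasible $\phi$ is nonzero, so in that case $\mathbf 1^T\phi>0$. This proves Theorem 1(ii).

## 4 Robust value-at-risk problem

Let $z$ be the $(1-\beta)$-quantile of the standard normal distribution. Since $0<\beta\le1/2$, we have $0\le z<\infty$. For $\phi\in\Phi$ the return $r_\phi$ is normal with positive variance, so

$$
\mathbf P(r_\phi\le\alpha)\le\beta\quad\Longleftrightarrow\quad z\sqrt{\mathbf{Var}[r_\phi]}\le\mu^T\phi-\alpha.
$$

The mean and the variance depend on parameters that vary independently. The probability constraint in (6) is therefore $z\,s(\phi)\le M(\phi)-\alpha$. To bound $R(\phi)$ itself, we take $a=b$ in $\mathcal H$:

$$
\begin{array}{ll}
\text{maximize}&\mu_0^T\phi-\gamma^T\psi\\
\text{subject to}&(\phi,\psi,\nu,\nu)\in\mathcal H,\quad\|\overline D^{1/2}\phi\|\le\delta,\\
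&z\,\|(\nu,\delta)\|\le\mu_0^T\phi-\gamma^T\psi-\alpha,\quad\phi\in\Phi.
\end{array}\tag{17}
$$

By (13), a feasible point has $s(\phi)\le\|(\nu,\delta)\|$ and value at most $M(\phi)$, so $\phi$ is feasible in (6). Conversely, if $\phi$ is feasible in (6), then $\psi=|\phi|$, $\nu=R(\phi)$ and $\delta=\|\overline D^{1/2}\phi\|$ give a feasible point with value $M(\phi)$. This proves Theorem 1(iii).

## 5 Robust problems with an uncertain factor covariance

Now let $F$ range over a set $S$, independently of the other parameters. Suppose a single nonzero matrix $\overline F\succeq0$ satisfies

$$
\max_{F\in S}v^TFv=v^T\overline Fv\qquad\text{for all }v\in\mathbf R^m.
$$

Taking $v=V\phi$ shows that the worst-case standard deviation is the function $s$ in (2), computed with $\overline F$. The arguments of Sections 3 and 4 then apply unchanged. To prove Theorem 1(iv), it suffices to identify $\overline F$ for each of the two sets, which we do as in [8].

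### 5.1 Perturbations of the inverse

For $F_0\succ0$ and $\eta\ge0$, let

$$
S_{f^{-1}}=\{F\succ0:\ \|F_0^{1/2}(F^{-1}-F_0^{-1})F_0^{1/2}\|\le\eta\},\tag{18}
$$

with the spectral norm. If $\eta<1$, each member satisfies $F^{-1}\succeq(1-\eta)F_0^{-1}$, and hence $F\preceq F_0/(1-\eta)$. This upper bound belongs to the set, so $\overline F=F_0/(1-\eta)$.

The restriction $\eta<1$ is needed. For $\eta\ge1$ the set contains $\kappa F_0$ for every $\kappa\ge1$, so the worst-case variance is infinite unless $V\phi=0$ for all $V\in S_v$.

### 5.2 Perturbations of the covariance

Let $F_0\succeq0$, $N\succ0$ and $\zeta\ge0$, excluding the trivial case $F_0=0$, $\zeta=0$, in which there is no factor risk. Put

$$
S_f=\{F_0+\Delta\succeq0:\ \Delta=\Delta^T,\ \|N^{-1/2}\Delta N^{-1/2}\|\le\zeta\},\tag{19}
$$

with either the spectral or the Frobenius norm. In both cases $\Delta\preceq\zeta N$, so $v^TFv\le v^T(F_0+\zeta N)v$. For $v\ne0$, equality holds at

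$$
\Delta=\zeta\,\frac{Nvv^TN}{v^TNv}.
$$

This perturbation is admissible, because $\Delta\succeq0$ and $N^{-1/2}\Delta N^{-1/2}$ is $\zeta$ times a rank-one orthogonal projection. Hence $\overline F=F_0+\zeta N$, and the proof of Theorem 1 is complete. ∎
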